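# The sharp constant for approximating univariate convex functions by bisection with function values only

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sandwich algorithm of Siem, Den Hertog and Hoffmann encloses a univariate convex function between piecewise linear bounds that use only function values. In each iteration it bisects the interval with the largest error. We determine its asymptotic worst-case constant. Suppose that the function is defined on an interval of length $L$ and that its slope increases by a finite amount $D$. If intervals are selected by their Maximum error, then the Maximum error after $n\ge 8$ evaluations is at most $2LD/(n-7)^2$. An example shows that no rule for selecting the interval to bisect has a constant below 2. A second example shows that arbitrary selection has a constant of at least $32/15$. We also obtain the sharp constant for the largest Uncertainty area of an interval, when intervals are selected by area. Finally, no deterministic strategy that is independent of the budget and the required accuracy has a Maximum error constant below 1, wherever it places its points.

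**Keywords:** approximation, convexity, Sandwich algorithm, interval bisection, lower bounds.

## 1 Introduction

A convex function is often available only through an expensive computation, such as a simulation or a parametric optimization problem. Sandwich algorithms replace such a function by an upper and a lower bound, and add data points until the two are close. Since every data point is costly, the constant in the convergence rate matters as well as its order.

Let $L$ be the length of the domain and $D$ the total increase of the slope. When derivatives are available, Burkard et al. (1991) show that interval bisection reaches Maximum error $\delta$ within about $\sqrt{9LD/(8\delta)}$ iterations. Rote (1992) proves quadratic convergence for four partition rules, and Guérin et al. (2006) give an optimal algorithm for the area between the bounds. A derivative can be imitated by a second function value. This doubles the number of evaluations, and so turns the constant $9/8$ into $9/2$.

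Siem et al. (2007) avoid derivatives by extending the chords of neighbouring intervals. For finite $D$ they obtain a Maximum error of order $1/n$ after $n$ evaluations, and they obtain order $1/n^2$ when the second derivative is bounded. Their algorithm has a feature that the algorithms with derivatives lack. A new point also changes the errors of the neighbouring intervals, so the order of the bisections affects the result. They select the interval with the largest error and suggest that this may help, but their analysis does not use this choice.

Optimal orders for the sequential approximation of convex functions go back to Sonnevend (1983). Simchowitz et al. (2018) give function-specific bounds for a different bisection method that also uses only function values. We therefore do not claim the order $1/n^2$ as new. To our knowledge, the sharp constant and the effect of the selection rule have not been determined.

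In this paper we show, for finite $D$, that the algorithm of Siem et al. reaches Maximum error $\delta$ with at most $\sqrt{2LD/\delta}+8$ evaluations. The constant 2 cannot be lowered by any other way of selecting the intervals to bisect, even one that knows the function. It does depend on the selection rule, because an arbitrary order can be worse. Moreover, no deterministic strategy that works without a prescribed budget or accuracy can save more than a factor $\sqrt2$ in the asymptotic worst-case number of evaluations.

Section 2 expresses the errors in terms of chord slopes, and Section 3 states the algorithm. Section 4 contains the convergence results. Section 5 contains the examples and lower bounds, and Section 6 lists the questions that remain.

## 2 Bounds based on function values

Throughout, $y:[0,L]\to\mathbb R$ is convex and has finite one-sided derivatives at the endpoints. We put $D=y'_-(L)-y'_+(0)$.

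A set of $n$ data points that contains $0$ and $L$ divides the domain into $N=n-1$ intervals. On each interval, the upper bound $u$ is the chord. The lower bound $l$ is the maximum of the extended chords of the neighbouring intervals, where the first and the last interval have only one neighbour. These are the bounds of Theorem 1 in Siem et al. (2007).

The *jump* at an interior data point is the slope of the chord on its right minus the slope of the chord on its left. The jumps at $0$ and $L$ are defined to be $\infty$. On an interval $[x_0,x_1]$ of length $h$, with jumps $a$ at $x_0$ and $b$ at $x_1$, we have
$$u(x)-l(x)=\min\{a(x-x_0),\ b(x_1-x)\},$$
where a term with an infinite jump is left out. With $1/\infty=0$ and $1/0=\infty$, define
$$e_p=\frac{h^p}{1/a+1/b},\qquad p=1,2. \tag{1}$$

The three error measures of Siem et al. on this interval are as follows.

1. The *Maximum error* $\max(u-l)$ equals $e_1$.
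2. The *Uncertainty area* $\int(u-l)$ equals $e_2/2$.
3. The *Hausdorff distance* between the graphs of $u$ and $l$ lies between $e_1/\sqrt{1+s^2}$ and $e_1$, where $s$ is the slope of the chord.

The lower estimate in item 3 is the distance from the point of $l$ with the largest gap to the line through the chord.

**Lemma 1.**

(a) *The jump at an interior point $x$ is a nondecreasing function of the lengths of the two adjacent intervals. It is at least $y'_+(x)-y'_-(x)$.*

(b) *The jumps at the interior data points sum to at most $D$.*

(c) *Adding a data point does not increase $u-l$ anywhere.*

*Proof.* The slope of a chord is nondecreasing in each of its endpoints, which gives (a). The sum in (b) is the slope of the last chord minus that of the first.

For (c), a new point can only lower $u$. Each line in the definition of $l(x)$ is either kept or replaced by the extension of a chord that lies closer to $x$. By convexity, the new line is at least as high at $x$. $\square$

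## 3 Iterative strategies

We study Algorithm 2 of Siem et al. (2007) with the Interval bisection rule, started from the two endpoints.

> **Algorithm A**
>
> INPUT: an error measure and an accuracy $\delta>0$.
>
> Evaluate $y(0)$ and $y(L)$. The error of $[0,L]$ is infinite.
>
> WHILE some interval has an error larger than $\delta$ DO
>
> &emsp;SELECT an interval with the largest error, breaking ties arbitrarily.
>
> &emsp;Evaluate $y$ at its midpoint and update all errors.
>
> ENDWHILE

Every interval other than $[0,L]$ has a jump of at most $D$, so $e_p\le h^pD$. Hence the algorithm terminates.

All intervals that occur are *dyadic*, that is, of the form $[ih,(i+1)h]$ with $h=2^{-j}L$. The two halves of a dyadic interval are *siblings*. For a completed execution we use the following terms.

- A dyadic interval is *split* if it was bisected at some moment.
- A split interval is a *branch* if at least one of its halves is split. Otherwise it is a *twig*.
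- A *side leaf* is an interval of the final partition whose sibling is split.
- A *block* is a twig or a side leaf.

The blocks are the maximal dyadic intervals that are not branches. They partition $[0,L]$, and the final number of intervals is
$$N=2\,\#\{\text{twigs}\}+\#\{\text{side leaves}\}. \tag{2}$$

For an endpoint $x$ of a block, let $d(x)$ be the jump at $x$ when only the endpoints of the blocks are used as data points.

An endpoint $x$ of a twig $I$ is *usable* for $I$ if $0<x<L$ and the dyadic interval of length $|I|$ on the other side of $x$ is not a branch. In that case the block on the other side of $x$ has length at least $|I|$.

## 4 Convergence

### 4.1 Convergence rates

**Theorem 1.** *Let $y$ be convex with $D<\infty$. With the Maximum error as error measure, Algorithm A stops with*
$$N\le\sqrt{2LD/\delta}+\tfrac{43}{7}$$
*intervals. With the Uncertainty area as error measure, it stops with*
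$$N\le(2L^2D/\delta)^{1/3}+\tfrac{43}{7}.$$

**Corollary 1.** *Let $D<\infty$ and $n\ge8$, and consider Algorithm A after $n$ evaluations.*

(a) *If intervals are selected by Maximum error, then every interval has Maximum error and Hausdorff distance at most $2LD/(n-7)^2$.*

(b) *If intervals are selected by Uncertainty area, then every interval has Uncertainty area at most $2L^2D/(n-7)^3$.*

*Proof.* Let $E$ be the largest error after $n$ evaluations. By Lemma 1(c), the largest error was at least $E$ at all earlier moments. For any $0<\delta<E$ the algorithm therefore makes a further evaluation, so that $N\ge n$. Apply Theorem 1 and let $\delta$ increase to $E$. $\square$

We prove Theorem 1 in Sections 4.2 and 4.3. Until the final scaling step, we fix $p\in\{1,2\}$ and assume that the algorithm uses the error measure $e_p$ with accuracy 1.

### 4.2 The role of the selection rule

We want to charge each bisection to the jumps that caused it. The difficulty is that an interval may be bisected because of curvature inside a long neighbour, and the same curvature may later cause bisections inside that neighbour. The next lemma shows that selecting the largest error rules out this double use. All twigs can be charged to the single set of jumps $d(x)$.

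**Lemma 2.** *For every twig $I$ of length $h$,*
$$\sum_{x\text{ usable for }I}\frac1{d(x)}<h^p. \tag{3}$$

*Proof.* If $I=[0,L]$, the sum is empty. Otherwise, consider the moment at which $I$ is bisected. Let $b$ be the current jump at the endpoint that $I$ shares with its sibling, and let $a$ be the current jump at its other endpoint $x$. Then $1/a+1/b<h^p$.

The current neighbour on the side of the sibling has length at most $h$. So if the shared endpoint is usable, its value of $d$ is at least $b$ by Lemma 1(a). This proves (3) when $x$ is not usable.

Suppose that $x$ is usable, and put $a^*=d(x)$. It suffices to show that
$$1/a^*+1/b<h^p. \tag{4}$$
On the other side of $x$, let $Q$ be the current interval and $K$ the block. Let $q$ and $k$ be their lengths, so that $k\ge h$. If $q\le k$, then $a^*\ge a$ and (4) holds. We may thus assume $q>k$, which means that $K$ is a proper dyadic subinterval of $Q$.

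After a translation and possibly a reflection, we have $I=[-h,0]$, $K=[0,k]$ and $Q=[0,q]$. After subtracting an affine function, we also have $y(-h)=y(0)=0$. Then $y(q)=aq$ and $y(k)=a^*k$. Let $a'$ be the current jump at $q$, and put
$$U=(q/h)^p,\qquad V=(q/k)^p,\qquad\text{so that}\quad 1<q/k\le V\le U.$$

Because $I$ was selected, its error is at least that of $Q$. By (1), this means that
$$\frac1{a'}\ge\frac{U-1}{a}+\frac Ub. \tag{5}$$
In particular $a'\le a/(U-1)<\infty$, so $Q$ has a neighbour on its right. The extended chord of that neighbour is the line
$$\varphi(z)=(a+a')z-qa',$$
and $\varphi\le y$ on $[0,q]$. Therefore
$$a^*\ \ge\ \frac{\varphi(k)}k\ =\ a-\Big(\frac qk-1\Big)a'\ \ge\ a\,\frac{U-V}{U-1}\ \ge\ 0. \tag{6}$$

We claim that
$$\frac1{a^*}+\frac{k}{qa'}<k^p. \tag{7}$$

At any later moment, an interval inside $Q$, or the interval immediately to the right of $q$, has a chord of slope at most $a+a'$. So whenever $K$ is a current interval, the jump at $k$ is at most $a+a'-a^*$. By the first inequality of (6), this is at most $qa'/k$. We distinguish two cases.

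*$K$ is a twig.* When $K$ is bisected, its jump at $0$ is at most $a^*$, because its left neighbour lies inside $I$. Its jump at $k$ is at most $qa'/k$. Since its error exceeds 1, we obtain (7).

*$K$ is a side leaf.* Then its sibling $K'=[k,2k]\subset Q$ is bisected at a later moment. At that moment the jump at $k$ is at most $qa'/k$. Since $\varphi(k)\ge0$, the chord of $K'$ has slope
$$\frac{y(2k)-a^*k}{k}\ \ge\ \frac{\varphi(2k)}k-a^*\ \ge\ a+a'-a^*.$$
Hence the jump at $2k$ is at most $a^*$. Since the error of $K'$ exceeds 1, we again obtain (7).

By (7), both $a^*$ and $a'$ are positive. By (6), we have $(U-V)/a^*\le(U-1)/a$. Together with (5), this gives
$$U\Big(\frac1{a^*}+\frac1b\Big)\ \le\ \frac U{a^*}+\frac1{a'}-\frac{U-1}{a}\ \le\ \frac V{a^*}+\frac1{a'}\ \le\ V\Big(\frac1{a^*}+\frac k{qa'}\Big).$$
By (7), the right-hand side is less than $Vk^p=q^p=Uh^p$. This proves (4). $\square$

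### 4.3 Counting the intervals

A *run* is a maximal sequence of consecutive twigs of the same length $h$. Each of its two ends is of one of three types:

- *outer*, if it is $0$ or $L$;
- *covered*, if the dyadic interval of length $h$ beyond it is a branch;
- *free*, if that interval is not split.

The usable points of a run $R$ are its interior junctions and its free ends. Let $m(R)$ be the sum of $d(x)$ over these points. A point that is usable for the twigs on both of its sides separates twigs of equal length, so it belongs to only one run. By Lemma 1(b),
$$\sum_R m(R)\le D. \tag{8}$$

**Lemma 3.** *Let $R$ be a run of $r$ twigs of length $h$, with $f$ free ends. Then $h^pm(R)$ is at least the value in the following table.*

| | $f=2$ | $f=1$ | $f=0$ |
|---|---|---|---|
| $r=1$ | $4$ | $1$ | $0$ |
| $r\ge2$ | $2r+9/5$ | $2r-1$ | $2r-3$ |

*Proof.* Suppose that both endpoints of a twig are usable, with jumps $d_1$ and $d_2$. By (3) and the Cauchy–Schwarz inequality,
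$$h^p(\theta_1d_1+\theta_2d_2)\ge(\sqrt{\theta_1}+\sqrt{\theta_2})^2\qquad\text{for all }\theta_1,\theta_2\ge0.$$
For a single such twig, this gives $h^p(d_1+d_2)\ge4$. For $r'\ge2$ consecutive such twigs, take weight $1$ at the two extreme points and weight $1/2$ on both sides of each junction. Then $h^p$ times the sum of their jumps is at least
$$2(1+1/\sqrt2)^2+2(r'-2)=2r'-1+2\sqrt2>2r'+9/5.$$

This proves the column $f=2$. It also proves the entries for $f=1$, $r\ge2$ and for $f=0$, $r\ge3$, where we take $r'=r-1$ and $r'=r-2$, respectively. For $(f,r)=(1,1)$ and $(0,2)$ the run has one usable point $x$, and $h^pd(x)>1$ by (3). The remaining entry is trivial. $\square$

We will prove a bound of the form $N\le\alpha L+\beta D+2C$ by a discharging argument. A run with free ends has more jump than it needs to pay for its own twigs. It passes a reserve $\rho$ to the next coarser level, where the reserve pays for side leaves and for runs with covered ends.

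We take $C=43/14$ and
$$
\begin{array}{llll}
p=1:&\alpha=1,&\beta=\frac12,&\rho(h)=\frac1h-\frac h4+\frac1{14}\ \text{ for }h<2,\quad \rho(h)=0\ \text{ for }h\ge2;\\[4pt]
p=2:&\alpha=\frac43,&\beta=\frac13,&\rho(h)=\frac1{h^2}.
\end{array}
$$
Note that $\rho\ge0$. For a given $h$ we abbreviate
$$g=\beta h^{-p},\qquad t=2-\alpha h,\qquad c=\max\{0,1-\alpha h\},\qquad\bar\rho=\min\{\rho(h),C\}.$$

**Lemma 4.** *For $p\in\{1,2\}$ and all $h>0$:*

(i) $2g\ge t$;

(ii) $\rho(h)\ge\rho(2h)+c$;

(iii) $4g-t\ge2\rho(2h)+c$;

(iv) $\frac{29}5g-2t\ge2\rho(2h)+2c$;

(v) $g-t+\bar\rho\ge\rho(2h)+c$;

(vi) $2\bar\rho\ge t$;

(vii) $g-2t+2\bar\rho\ge0$.

*Proof.* If $\bar\rho=C$, then (v)–(vii) follow from $t\le2$, $c\le1$ and $\rho(2h)\le g+1/14$. It therefore suffices to prove the lemma with $\rho(h)$ in place of $\bar\rho$.

Let $p=1$ and $h<1$. Each inequality can be written as $A/h+Bh\ge\Gamma$, with the following coefficients.

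| | (i) | (ii) | (iii) | (iv) | (v) | (vi) | (vii) |
|---|---|---|---|---|---|---|---|
| $A$ | $1$ | $1/2$ | $1$ | $19/10$ | $1$ | $2$ | $5/2$ |
| $B$ | $1$ | $5/4$ | $3$ | $5$ | $9/4$ | $1/2$ | $3/2$ |
| $\Gamma$ | $2$ | $1$ | $22/7$ | $43/7$ | $3$ | $13/7$ | $27/7$ |

In every column $4AB\ge\Gamma^2$, so the inequality holds. For $1\le h<2$, the inequalities (i), (vi) and (vii) keep the same form. Since now $c=\rho(2h)=0$, inequality (ii) is trivial, (iii) and (iv) follow from (i), and (v) follows from (vii). For $h\ge2$ we have $t\le0$ and $c=\rho(h)=\rho(2h)=0$, and all seven are trivial.

Let $p=2$. The inequality of the arithmetic and geometric means gives
$$\frac2{3h^2}+\frac{4h}3\ge2,\qquad\frac2{3h^2}+\frac{8h}3\ge32^{1/3}>3.$$
Hence $t+c\le2g$. This implies $t\le 2g$, and also $c\le2g$, because $t>0$ whenever $c>0$. All seven inequalities now follow from $\rho(h)=3g$ and $\rho(2h)=3g/4$. $\square$

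*Proof of Theorem 1.* Fix a dyadic length $h$. For each multiple of $h$ in $(0,L)$, look at the two adjacent dyadic intervals of length $h$. Let $B_h$ count the points where exactly one of the two is a branch. Let $S_h$ count the points where exactly one of the two is split. Call a point *bare* if one of the two is a branch and the other is not split. Then $B_h$ counts the covered ends and the bare points, while $S_h$ counts the free ends and the bare points.

With $B_{2L}=0$, we have
$$B_{2h}\le S_h. \tag{9}$$
To see this, let $x$ be counted by $B_{2h}$, and let $P$ be the branch of length $2h$ next to $x$. If the half of $P$ next to $x$ is split, then $x$ is counted by $S_h$. Otherwise the midpoint of $P$ is counted by $S_h$. The second case cannot occur at both ends of $P$, since $P$ has a split half. So this map is injective, which proves (9).

Assign each side leaf of length $h$ to the point that it shares with its sibling. That point is a bare point or a free end, and it receives only one side leaf. A run with $r=1$ receives at most one side leaf in total, because its twig has only one sibling.

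Let $R$ be a run of $r$ twigs of length $h$. Suppose that it has $f$ free ends, $v$ covered ends, $o$ outer ends and $s$ assigned side leaves. We claim that
$$\beta m(R)-rt+v\rho(h)+oC\ \ge\ f\rho(2h)+sc. \tag{10}$$
We have $v\rho(h)+oC\ge(2-f)\bar\rho$. By Lemma 3 and Lemma 4(i), the quantity $\beta m(R)-rt$ is bounded below as follows.

| case | lower bound | (10) follows from Lemma 4 |
|---|---|---|
| $f=2,\ r=1$ | $4g-t$ | (iii) |
| $f=2,\ r\ge2$ | $\frac{29}5g-2t$ | (iv) |
| $f=1$ | $g-t$ | (v) |
| $f=0,\ r=1$ | $-t$ | (vi) |
| $f=0,\ r\ge2$ | $g-2t$ | (vii) |

Now add (10) over all runs of twigs of length $h$, and add Lemma 4(ii) once for every bare point. Let $T_h$, $\Lambda_h$ and $O_h$ be the numbers of twigs, side leaves and outer ends for this length. Using (9), we obtain
$$T_h(2-\alpha h)+\Lambda_h(1-\alpha h)\ \le\ \beta\sum_{R\text{ at length }h}m(R)+CO_h+\rho(h)B_h-\rho(2h)B_{2h}.$$

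Sum this over all dyadic lengths $h$. The last two terms telescope to zero, because $B_h=0$ for all small $h$. Each of $0$ and $L$ is an endpoint of at most one twig, so $\sum_hO_h\le2$. By (2), and because the blocks partition $[0,L]$, the left-hand sides add up to $N-\alpha L$. With (8) we conclude that
$$N\le\alpha L+\beta D+2C. \tag{11}$$

It remains to remove the normalization. The accuracy for $e_p$ is $\tau=\delta$ if $p=1$, and $\tau=2\delta$ if $p=2$. For $\lambda>0$, consider the function $y(x/\lambda)/(\tau\lambda^{p-1})$ on $[0,\lambda L]$. All its errors $e_p$ are those of $y$ divided by $\tau$, so it admits the same execution with accuracy 1. Applying (11) to it gives
$$N\le\alpha\lambda L+\frac{\beta D}{\tau\lambda^p}+\frac{43}7 .$$
Take $\lambda^2=D/(2L\delta)$ if $p=1$, and $\lambda^3=D/(4L\delta)$ if $p=2$. If $D=0$, let $\lambda\to0$. This gives the two bounds. $\square$

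### 4.4 Other selection rules

Without Lemma 2 the convergence is still quadratic, but we obtain a larger constant. The proof is a counting argument of the kind used by Burkard et al. (1991) and Rote (1992).

**Theorem 2.** *Let $\delta\le LD<\infty$. Suppose that each iteration bisects an arbitrary interval whose current Maximum error exceeds $\delta$. Then $N\le3\sqrt{LD/\delta}$. In particular, this bound holds for Algorithm A with the Hausdorff distance.*

*Proof.* For a dyadic interval $P=[x_0,x_1]$, put $w(P)=|P|\,(y'_-(x_1)-y'_+(x_0))/\delta$. Let $F(P)$ be the number of split intervals properly contained in $P$.

If a half of $P$ is split, then at that moment the jump at the midpoint of $P$ exceeds $2\delta/|P|$. Hence $w(P)>2$. Moreover, the halves of $P$ satisfy $w(P_1)+w(P_2)\le w(P)/2$.

We show that $F(P)\le w(P)$, by induction from short to long intervals. This is clear if $F(P)\le2$. If $F(P)>2$, then some $P_i$ has a split half, so $w(P)>4$. Therefore $F(P)\le2+w(P)/2\le w(P)$.

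Summing over the dyadic intervals of length $H$ gives $N\le2L/H+HD/\delta$. Choose $H$ between $\sqrt{L\delta/D}$ and $2\sqrt{L\delta/D}$. $\square$

## 5 Examples and lower bounds

### 5.1 Bisection with any selection rule

**Theorem 3.** *Let $n\ge4$ be a power of two, and let $L=1$. There is a piecewise linear convex function with the following property. Every set of $n$ data points obtained from $\{0,1\}$ by bisections leaves an interval whose Maximum error and Hausdorff distance exceed $2LD/n^2$, and whose Uncertainty area exceeds $2L^2D/n^3$.*

*Proof.* Put $h=2/n$. Let $y$ interpolate $\eta x^2$ linearly between the multiples of $h$, where $\eta>0$ satisfies $(1-h)\sqrt{1+4\eta^2}<1$. The slope of $y$ increases by $2\eta h$ at each interior grid point, and $D=2\eta(1-h)$.

Splitting all $n/2$ grid intervals requires $n+1$ data points. So some grid interval $K$ has no data point in its interior. Add the missing grid points to the data, which does not increase $u-l$. Both jumps of $K$ are then at least $2\eta h$.

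It follows that the original interval containing $K$ has Maximum error at least $\eta h^2$ and Uncertainty area at least $\eta h^3/2$. Its chord has slope between $0$ and $2\eta$, so its Hausdorff distance is at least $\eta h^2/\sqrt{1+4\eta^2}$. Finally,
$$\frac{2LD}{n^2}=\eta(1-h)h^2,\qquad\frac{2L^2D}{n^3}=\frac{\eta(1-h)h^3}{2}.\qquad\square$$

Thus the constant 2 is sharp in all three bounds of Corollary 1. In particular, let $E_n(y)$ be the Maximum error after $n$ evaluations when intervals are selected by Maximum error. Then
$$\limsup_{n\to\infty}\ \sup_{y:\,0<D<\infty}\ \frac{n^2E_n(y)}{LD}=2,$$
and no other selection rule for bisection gives a smaller value.

### 5.2 Bisection in an arbitrary order

**Theorem 4.** *In Theorem 2, the bound cannot be replaced by $\sqrt{\gamma LD/\delta}+O(1)$ for any $\gamma<32/15$.*

*Proof.* Let $L\ge4$ be a power of two, and let $\delta<1$. Let $y$ be piecewise linear with breakpoints at the integers in $(0,L)$. Its slope increases by $3/2$ at the integers congruent to $1$ modulo $4$, and by $2$ at the others. Then $D<15L/8$.

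By Lemma 1(a), an interval with even endpoints always has error at least 2. The following order is therefore admissible.

1. Bisect until all intervals have length 2.
2. Bisect all intervals $[4i,4i+2]$.
3. Bisect both halves of each of them. Such a half has jump $3/2$ at $4i+1$. At its other endpoint the jump is $\infty$ or $2+1=3$, because the neighbour there still has length 2. Its error is at least $1/(2/3+1/3)=1$.
4. Bisect all intervals $[4i+2,4i+4]$, and then both halves of each. These halves have jumps of at least 2, and hence error at least 1.

This gives $N\ge2L$, so $N^2\delta/(LD)>32\delta/15$. Now fix $\delta$ close to 1 and let $L\to\infty$. $\square$

**Example 5.1.** Apply Algorithm A with the Maximum error to the same function, with $6/7\le\delta<1$. Intervals with even endpoints have error larger than 2, and intervals of length 1 have error at most 2. So the algorithm first evaluates $y$ at all integers.

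The halves of $[4i,4i+2]$ then have error $6/7$ and are never bisected, with the exception of $[0,1]$. The other unit intervals are bisected once, after which their halves have error zero. The algorithm stops with $3L/2+1$ intervals, whereas the order above needs $2L$. $\square$

### 5.3 Arbitrary partition rules

The sequence of points chosen by Algorithm A does not depend on the budget or on $\delta$, which only determines when to stop. The next result applies to every deterministic strategy with this property. The idea of examining the intervals that survive further insertions is due to De Bruijn and Erdős (1949).

**Theorem 5.** *Consider a deterministic strategy on $[0,1]$ that first evaluates the endpoints, and chooses each new point from the values seen so far, independently of the budget and the accuracy. For every $m\ge2$ there are a piecewise linear convex function and an $n$ with $m<n\le2m$, such that the Maximum error after $n$ evaluations exceeds $LD/n^2$.*

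*Proof.* Apply the strategy to $x^2$ until there are $m$ intervals. Let $h_1,\dots,h_m$ be their lengths and $\varepsilon_1,\dots,\varepsilon_m$ their Maximum errors. The jump between intervals $i$ and $i+1$ is $h_i+h_{i+1}$. By (1),
$$\sum_{i=1}^m\frac{h_i^2}{\varepsilon_i}=\sum_{i=1}^{m-1}\frac{h_i+h_{i+1}}{h_i+h_{i+1}}=m-1.$$
Since $\sum_ih_i=1$, the Cauchy–Schwarz inequality gives $\sum_i\varepsilon_i\ge1/(m-1)$.

Order the errors as $\varepsilon_{(1)}\ge\dots\ge\varepsilon_{(m)}$. Because $\sum_{k=1}^m2/(m+k)^2<1/m$, there is a $k$ with $\varepsilon_{(k)}>2/(m+k)^2$.

Now let $y$ be the piecewise linear interpolant of these $m+1$ data points. It has $D<2$, and the strategy chooses the same first $m+1$ points for it. After $n=m+k$ evaluations, only $k-1$ points have been added. So one of the $k$ intervals with the largest errors has received no new point. Its jumps are unchanged, because $y$ is affine on its original neighbours. Its error is therefore still at least $\varepsilon_{(k)}>2/n^2>LD/n^2$. $\square$

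## 6 Conclusions and further research

For convex functions with finite slope increase, we determined the asymptotic worst-case constant of the bisection algorithm of Siem et al. (2007). It equals 2, both for the Maximum error and for the largest Uncertainty area of an interval, when the same measure is used to select the intervals. Selecting the largest error is optimal in this worst-case sense among all selection rules for bisection. For the Maximum error, arbitrary selection is strictly worse.

Several constants remain undetermined. For deterministic strategies that may use any partition rule but do not know the budget or the accuracy, the best Maximum error constant lies between 1 and 2. For bisection in an arbitrary order, the constant lies between $32/15$ and 9. For selection by Hausdorff distance, it lies between 2 and 9. Corollary 1(b) also bounds the total Uncertainty area by $2L^2D(n-1)/(n-7)^3$, but we do not claim that this constant is sharp.
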